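\documentclass[a4paper,12pt]{article}
\usepackage[totalwidth=500pt,totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\GIP}{\mathrm{GIP}^j_{n,k}}
\newcommand{\GTP}{\mathrm{GTP}^j_{m,k}}

\title{Parameterized Resolution on positive and dual-Horn clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far apart parameterized refutation systems can be on CNFs with at most one negative literal per clause, when the weight bound $k$ is given by the usual negative clauses. On positive CNFs, tree-Resolution simulates every such system with fpt overhead. On dual-Horn CNFs of size $N$, for every fixed $j$ and large $k$, Res$(j)$ can require size $N^{\Omega(\sqrt{k/\log k})}$ where Res$(j+1)$ needs only polynomial size. This exponent is optimal up to a factor $O(\sqrt{\log k})$: on dual-Horn CNFs, a refutation of size $S$ in any such system implies one of size $f(k)(NS)^{O(\sqrt k)}$ in parameterized Resolution.
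\end{abstract}

\section{Introduction}

\emph{Parameterized proof complexity}, begun by Dantchev, Martin and Szeider \cite{DMS}, concerns the cost of proving that a CNF $\F$ has no satisfying assignment of weight $\leq k$. Every refutation system $\Pi$ has a parameterized version p-$\Pi$, which may use clauses forbidding any $k+1$ variables to be true together. Beyersdorff, Galesi, Lauria and Razborov \cite{BGLR} showed that the Pigeonhole principle requires size $n^{\Omega(k)}$ in p-Resolution, and even in p-bounded-depth Frege. That principle has polynomial Frege proofs \cite{Buss}, so two negative literals per clause suffice for a gap whose exponent is linear in $k$. Exhaustive search rules out anything larger.

The levels of Kraj\'{\i}\v{c}ek's system Res$(j)$ \cite{Kra} were separated in \cite{SBI}, those of its tree-like version Res$^*(j)$ in \cite{EGM}, and both by relativisation in \cite{Dan}. Dantchev and Martin \cite{DM,DMj} took up the parameterized case. They separated p-Res$^*(j)$ from p-Res$^*(j+1)$, and gave a gap of $n^{\Omega(\sqrt k)}$ against polynomial between p-Res$(1)$ and p-Res$(2)$. They left the higher dag-like levels open. All their separating CNFs have clauses with several negative literals. By contrast, the standard W[2]-complete problems \textsc{Hitting Set} and \textsc{Dominating Set} \cite{DF} are expressed by \emph{positive} CNFs, which have none. In between are the \emph{dual-Horn} CNFs, with at most one per clause. We ask how much of the hierarchy survives on these two classes.

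On positive CNFs, nothing survives. If a positive instance of size $N$ has a refutation of size $S$ in any p-$\Pi$, even p-Extended Frege, then it has one of size $f(k)NS$ in p-Res$^*(1)$ (Theorem~\ref{thm:pos}). This refutation is found by always branching on a shortest unsatisfied clause.

On dual-Horn CNFs, both hierarchies are strict at every fixed level $j$. For the tree-like systems we obtain a gap of $N^{\Omega(k/j)}$ (Theorem~\ref{thm:tree} and Proposition~\ref{prop:tree}). For the dag-like systems we construct, for all large $k$, arbitrarily large instances that have polynomial refutations in p-Res$(j+1)$ and require size $N^{\Omega(\sqrt{k/(j^3\log k)})}$ in p-Res$(j)$ (Corollary~\ref{cor:sep}). The square root cannot be removed: on dual-Horn CNFs, a refutation of size $S$ in any p-$\Pi$ implies one of size $f(k)(NS)^{O(\sqrt k)}$ in p-Res$(1)$ (Theorem~\ref{thm:sqrt}). So the largest gap above p-Res$(j)$ on this class has exponent $k^{1/2-o(1)}$, and the very next level attains it. These simulations concern the systems p-$\Pi$ only, and not those that encode the weight bound with auxiliary variables \cite{DMS}. Nor do they limit the principles of \cite{DM}, which are not dual-Horn.

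Section~\ref{sec:prel} fixes notation and Section~\ref{sec:pos} treats positive CNFs. The separations occupy Sections~\ref{sec:tree} and~\ref{sec:dag}, and the square-root simulation is in Section~\ref{sec:sqrt}. Among the closing remarks we disprove a conjecture of \cite{DM} on a variant of the Pigeonhole principle.

\section{Preliminaries}
\label{sec:prel}

We identify an assignment with its set of true variables, and call a satisfying assignment a \emph{model}. For $k\geq1$, the pair $(\F,k)$ is a \emph{parameterized contradiction} if every model of $\F$ has more than $k$ elements. We write $N$ for the number of variables plus the number of clauses of $\F$, and assume $N\geq 2$. The letter $f$ denotes a computable function, not always the same one, and an \emph{fpt} bound has the form $f(k)N^{O(1)}$. Since $(\ln x)^a\leq a!\,x$ for $x\geq1$, any power of $\log N$ with exponent computable from $k$ is at most $f(k)N$.

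A \emph{parameterized clause} is a disjunction of $k+1$ distinct negated variables. For a sound refutation system $\Pi$, a p-$\Pi$ refutation of $(\F,k)$ is a $\Pi$ refutation of $\F$ together with some parameterized clauses, each of which counts towards the size. A \emph{cover} is a family of $(k+1)$-sets of variables such that every model of $\F$ contains one of them. Let $\kappa=\kappa(\F,k)$ be the least size of a cover, or $1$ if $\F$ is unsatisfiable. By soundness, the parameterized clauses of a refutation form a cover. Hence, as in the counting arguments of \cite{BGLR,Mar},
\begin{equation}
\label{eq:kappa}
\mbox{every p-$\Pi$ refutation of $(\F,k)$ has size at least $\kappa$.}
\end{equation}

A \emph{$j$-clause} is a disjunction of \emph{terms}, each a conjunction of at most $j$ literals. The lines of Res$(j)$ are $j$-clauses, and size is the number of lines. \emph{Weakening} adds terms to a line or deletes literals from a term. \emph{$\wedge$-introduction} derives $\Gamma\vee\Delta\vee(A\wedge B)$ from $\Gamma\vee A$ and $\Delta\vee B$. \emph{Cut} derives $\Gamma\vee\Delta$ from $\Gamma\vee\bigwedge_i l_i$ and $\Delta\vee\bigvee_i\neg l_i$. We allow the axioms $x\vee\neg x$; being dual-Horn, they could equally be added to our CNFs. Resolution is Res$(1)$. In Res$^*(j)$ each line is used as a premise at most once.

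We use the customary game between Prover and Adversary. In Resolution, Prover keeps a \emph{record} of values of variables. He may query a variable or forget one, and he wins when the record falsifies an initial clause. A winning strategy with $s$ positions yields a refutation of size $O(s)$. In the other direction, a Res$^*(j)$ refutation lets Prover walk from the empty clause to an initial clause through false lines. At each rule with two premises he queries one term, and the two answers lead to different premises.

\section{Collapsing to p-Res$^*(1)$ on positive clauses}
\label{sec:pos}

If there is a small cover, then a fairly dense random set is unlikely to be a model, so some clause is short. A first-moment argument of this kind appears in Fredman and Khachiyan \cite{FK}. We amortise it over a whole search tree.

\begin{theorem}
\label{thm:pos}
Every parameterized contradiction $(\F,k)$ with $\F$ positive has a p-Res$^*(1)$ refutation of size $O\big(k\kappa\,(k+1+\ln 2N)^{k+1}\big)$, and so of size at most $f(k)N\kappa$.
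\end{theorem}

\begin{proof}
We may assume that no clause is empty. Build a tree of sets $\rho$ of variables, with root $\emptyset$. If $|\rho|\leq k$, take a shortest clause $D$ disjoint from $\rho$, and give $\rho$ the children $\rho\cup\{x\}$ for $x\in D$. The clause $\bigvee_{x\in\rho}\neg x$ is parameterized at a leaf. Elsewhere it follows from $D$ and the clauses of the children by $|D|$ cuts. So it suffices to show that there are at most $2\kappa\lambda^{k+1}$ leaves, where $\lambda:=k+1+\ln 2N$.

Fix a cover $\mathcal C$ of size $\kappa$, and for $z\geq1$ put $\Phi(\rho,z):=\sum_{C\in\mathcal C}z^{-|C\setminus\rho|}$. We prove by induction on $r:=k+1-|\rho|\geq1$ that if $\Phi(\rho,z)\leq 1/2$, then at most $(\lambda z)^r$ leaves lie below $\rho$. The theorem is the case $\rho=\emptyset$, $z=(2\kappa)^{1/(k+1)}$.

Let $W$ contain each variable independently with probability $1/z$. With probability at least $1/2$, the set $\rho\cup W$ contains no member of $\mathcal C$, and so misses some clause. Therefore $Ne^{-|D|/z}\geq1/2$, that is, $|D|\leq z\ln 2N$. This settles the case $r=1$.

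For $r>1$ and $x\in D$, put $\mu_x:=\max\{1,2\Phi(\rho\cup\{x\},z)\}$ and $z_x:=z\mu_x^{1/(r-1)}$. Every $C\in\mathcal C$ has at least $r-1$ elements outside $\rho\cup\{x\}$, so $\Phi(\rho\cup\{x\},z_x)\leq1/2$. By induction, at most $(\lambda z)^{r-1}\mu_x$ leaves lie below this child. Finally,
\[
\sum_{x\in D}\mu_x\ \leq\ \sum_{x\in D}\Big(1+2z\sum_{C\ni x}z^{-|C\setminus\rho|}\Big)\ \leq\ |D|+2z(k+1)\Phi(\rho,z)\ \leq\ \lambda z. \qedhere
\]
\end{proof}

With (\ref{eq:kappa}), this determines the complexity of every positive instance up to an fpt factor.

\begin{corollary}
If a class of positive parameterized contradictions has fpt-size refutations in some p-$\Pi$, then it has them in p-Res$^*(1)$.
\end{corollary}

\section{Separating p-Res$^*(j)$ and p-Res$^*(j+1)$ on dual-Horn clauses}
\label{sec:tree}

Take $k+1$ levels, each of $n$ \emph{places}. There is a variable $P_\beta$ for each place $\beta$ on level $1$. There is a variable $P_{\alpha,t,\beta}$ whenever $t\in[k+1]$ and $\beta$ is on the level after $\alpha$. Both are said to \emph{point to} $\beta$. There are also variables $Y_{\alpha,t,p}$ for all places $\alpha$, $t\in[k+1]$ and $p\in[j]$. The \emph{guards} of $P_{\alpha,t,\beta}$ are $Y_{\alpha,t,1},\ldots,Y_{\alpha,t,j}$, and $P_\beta$ has none. Write $\Y(P)$ for the disjunction of the guards of $P$. The \emph{Guarded Induction Principle} $\GIP$ has the clauses
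\[
\begin{array}{cl}
\bigvee_{\beta}P_\beta & \\
\neg P\vee\Y(P)\vee\bigvee_{\gamma}P_{\beta,t,\gamma} & P\mbox{ points to }\beta,\ t\in[k+1],
\end{array}
\]
where the last disjunction is empty if $\beta$ is on the final level. Guards play the part of the relativising predicates of \cite{Dan}. The useful term is $Q(P):=P\wedge\neg\Y(P)$, which is one literal too long for Res$(j)$. In Res$^*(j+1)$, the line
\begin{equation}
\label{eq:Q}
\neg P\vee\Y(P)\vee Q(P)
\end{equation}
follows from the axioms in $O(j)$ steps.

\subsection{Lower bound: A strategy for Adversary over $\GIP$}

As in \cite{DMS,BGL,DM}, Adversary offers free choices whose two outcomes have different costs. He keeps a partial assignment and a set of \emph{used} places, some of which are \emph{busy}. Initially all are empty. An unassigned variable pointing to $\beta$ is \emph{blocked} if $\beta$ is used, or if it is $P_{\alpha,t,\beta}$ with $\alpha$ used but not busy.

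When a term is queried, Adversary first sets its blocked variables to false. If the term now has the same value in all completions, he gives that value. Otherwise let $U$ be the set of its unassigned variables, and let Prover choose the answer. The \emph{cheap} answer is the one obtained by setting all of $U$ to false, and Adversary realises it that way. For the other, \emph{dear}, answer he takes any assignment to $U$ that produces it.

He then attends to each $P\in U$ that was made true. If $P=P_{\alpha,t,\beta}$ with $\alpha$ unused, then its guards were unassigned and at most $j-1$ of them lie in $U$, so he makes another one true. Otherwise he declares busy the place to which $P$ points. Lastly, after either answer, all places mentioned in $U$ become used.

We claim that no initial clause is falsified while at most $k$ variables are true and fewer than $n$ places are used. This is clear for parameterized clauses. The clause $\bigvee_\beta P_\beta$ has an unassigned variable, namely one that points to an unused place. For the other clauses, note that a true $P$ has a true guard or points to a busy place $\beta$. A busy place on level $i$ is reached by a chain of $i$ true variables, so $\beta$ is not on the final level. Take an unused $\gamma$ on the next level. Since $\beta$ became busy at the moment it became used, $P_{\beta,t,\gamma}$ has never been blocked. Nor has it belonged to a set $U$, so it is unassigned.

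A free choice uses at most $2j$ places. A dear answer makes at most $2j$ variables true, and a cheap one makes none. So every sequence of $\lfloor (n-1)/2j\rfloor$ choices, of which $\lfloor k/2j\rfloor$ are dear, can be played out, and different sequences reach different nodes. This gives the following.

\begin{theorem}
\label{thm:tree}
For $n>k$, every p-Res$^*(j)$ refutation of $(\GIP,k)$ has size at least $\binom{\lfloor (n-1)/2j\rfloor}{\lfloor k/2j\rfloor}$. For fixed $j$ and $k\geq2j$, and large $n$, this is $N^{\Omega(k/j)}$.
\end{theorem}

\subsection{Upper bound: a p-Res$^*(j+1)$ refutation of $\GIP$}

\begin{proposition}
\label{prop:tree}
$(\GIP,k)$ has a p-Res$^*(j+1)$ refutation of size $O(k^3j^{k+1}n^3)$.
\end{proposition}

\begin{proof}
List the $P$-variables as $P^1,\ldots,P^s$, by decreasing level of the place pointed to. Here $s=O(k^2n^2)$. Put $\Delta_i:=Q(P^1)\vee\cdots\vee Q(P^i)$, so that $\Delta_s$ is a weakening of $\bigvee_\beta P_\beta$ and $\Delta_0$ is empty. We obtain $\Delta_{i-1}$ by cutting $\Delta_i$ with $\Gamma:=\neg P^i\vee\Y(P^i)\vee\Delta_{i-1}$.

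To derive $\Gamma$, let $P^i$ point to $\beta$. For each $t$, an initial clause and the lines (\ref{eq:Q}) for the variables $P_{\beta,t,\gamma}$ give $\Gamma\vee\bigvee_pY_{\beta,t,p}$ in $O(jn)$ steps. At most $(k+1)j^k$ copies of these lines, cut against the parameterized clauses $\bigvee_t\neg Y_{\beta,t,p_t}$, give $\Gamma$.
\end{proof}

\section{Separating p-Res$(j)$ and p-Res$(j+1)$ on dual-Horn clauses}
\label{sec:dag}

A Prover who can forget wins easily on $\GIP$: at each place he finds a $t$ whose guards are false, and moves on. We therefore add a second way to stop the induction, whose absence is too expensive to record.

Fix $j$ and $k$, and put
\[
w:=(3k+3)^j,\qquad h:=3w,\qquad R:=\lfloor\log_2 4h\rfloor+3,\qquad \ell:=\lceil\sqrt{k/R}\,\rceil,\qquad n:=m^\ell .
\]
Thus $R$ is at most an absolute constant times $j\log(k+1)$. We assume that $k$ is large enough that $R\leq k$. The growing parameter is $m$, and in this section the constants in $O(\cdot)$ may depend on $j$ and $k$.

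We first define a rooted tree that does not depend on $m$. Each \emph{inner vertex} $v$, starting with the root at depth $0$, has $k+1$ \emph{slots} $(v,t)$, $t\in[k+1]$. Each child of $v$ lies in one of these slots. The slots \emph{above} a vertex $u$ are the slot containing $u$, the slot containing its parent, and so on, in that order. The first $R$ of them form the \emph{window} of $u$. (Near the root, such phrases mean as many as exist.) A slot $(v,t)$ is furnished as follows.
\begin{itemize}
\item It \emph{owns} $h+1$ \emph{bundles}. These are not vertices, but are said to lie \emph{at} $v$.
\item It contains $h+1$ inner children, if $v$ has depth at most $4h$.
\item It contains one \emph{leaf} child for each bundle $K$ that is owned by $(v,t)$ or by one of the first $R-1$ slots above $v$. This leaf \emph{aims at} $K$.
\end{itemize}
Vertices and bundles are called \emph{objects}. An \emph{address} of a vertex is an element of $[n]$, and an address of a bundle is an element of $[m]$. The \emph{scope} of a vertex $u$ consists of $u$, its $R$ nearest ancestors and, if $u$ is a leaf, the bundle at which it aims.

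There are three kinds of variable.
\begin{itemize}
\item $P_{u,\bar a}$, where $u$ is a vertex and $\bar a$ gives an address to each object in its scope.
\item $Y_{v,t,a,p}$, where $(v,t)$ is a slot, $a\in[n]$ and $p\in[j]$.
\item $X_{K,a,z,q}$, where $K$ is a bundle, $a\in[n]$, $z\in[m]$ and $q\in[\ell]$.
\end{itemize}
If $u$ lies in the slot $(v,t)$, the guards of $P_{u,\bar a}$ are the $j$ variables $Y_{v,t,\bar a(v),p}$. The variables of the root have no guards. Define $\Y(P)$ and $Q(P)$ as before. The \emph{Guarded Tree Principle} $\GTP$ has the clauses
\[
\begin{array}{cl}
\bigvee_{a\in[n]}P_{\mathrm{root},a} & \\[2pt]
\neg P_{u,\bar a}\vee\Y(P_{u,\bar a})\vee\bigvee_{u',\bar a'}P_{u',\bar a'} & u\mbox{ inner},\ t\in[k+1]\\[2pt]
\neg P_{u,\bar a}\vee\Y(P_{u,\bar a})\vee X_{K,\bar a(v),\bar a(K),q} & u\mbox{ a leaf aimed at a bundle $K$ at $v$},\ q\in[\ell].
\end{array}
\]
In the second line, $u'$ ranges over all children in the slot $(u,t)$, and $\bar a'$ over all choices that agree with $\bar a$ on the common part of the scopes. Every clause is dual-Horn. We have $n^{R+1}\leq N=O(n^{R+1}m)$, so for large $m$
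\begin{equation}
\label{eq:N}
m^{k/\ell}\ \leq\ N\ \leq\ m^{\ell(R+1)+2}\ \leq\ m^{4\sqrt{kR}}.
\end{equation}

Informally, a slot with a given address is paid for by one true guard, or by all $\ell$ variables of one addressed bundle. The weight bound prevents all $k+1$ slots of a vertex from being paid for. By induction from the leaves, a true $P_{u,\bar a}$ then implies payment somewhere in the window of $u$. But the window of the root is empty.

\subsection{Lower bound: Random restrictions of $\GTP$}

Inner vertices and bundles are called \emph{blocks}. A block has one \emph{cell} for each of its addresses. The cell $(v,a)$ consists of all $Y_{v,t,a,p}$, and all $P_{u,\bar a}$ with $u$ a child of $v$ and $\bar a(v)=a$. The cell $(K,z)$ consists of all $X_{K,a,z,q}$. The cells partition the variables other than the $P_{\mathrm{root},a}$, and a variable lies in the same cell as its guards.

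Make the following independent random choices, together denoted $\omega$. Give every object a uniformly random \emph{home} address, and \emph{mark} every variable with probability $\delta:=m^{-1/6j}$. Each block now has one home cell. Its other cells are \emph{decoys}.

A \emph{state} $\xi$ gives each inner vertex $v$ a set $\xi(v)$ of at most $k+1$ of its children, and each bundle $K$ a bit $\xi(K)$. There are $O(1)$ states. Define an assignment $\alpha(\omega,\xi)$ as follows.
\begin{itemize}
\item In a decoy, an $X$- or $Y$-variable is true iff it is marked. A $P$-variable is true iff both it and at least one of its guards are marked.
\item In the home cell of a vertex $v$, the $Y$-variables are false, and $P_{u,\bar a}$ is true iff $u\in\xi(v)$ and $\bar a$ consists of home addresses.
\item In the home cell of a bundle $K$ at $v$, the variable $X_{K,a,z,q}$ is true iff $\xi(K)=1$ and $a$ is the home address of $v$.
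\item $P_{\mathrm{root},a}$ is true iff $a$ is the home address of the root.
\end{itemize}

Following \cite{BGLR,DM}, we first dispose of the parameterized clauses. Call a state \emph{thin} if no two bundles at the same vertex have value $1$.

\begin{lemma}
\label{lem:par}
For a given parameterized clause, the probability that $\alpha(\omega,\xi)$ falsifies it for some thin $\xi$ is at most $(2\delta)^{k+1}$.
\end{lemma}

\begin{proof}
Suppose that its $k+1$ variables are all true, and let $I$ be the set of those in decoys. These are marked. Each remaining variable is either some $P_{u,\bar a}$, which names the home address of $u$, or some $X_{K,a,z,q}$, which names that of the vertex of $K$. A vertex accounts for at most one variable of the first kind and, by thinness, at most $\ell$ of the second. So, for fixed $I$, the clause prescribes the home addresses of at least $(k+1-|I|)/(\ell+1)$ vertices. As $n^{-1/(\ell+1)}\leq m^{-1/2}\leq\delta$, each of the $2^{k+1}$ choices of $I$ contributes at most $\delta^{k+1}$.
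\end{proof}

The next lemma adapts the covering argument of Segerlind, Buss and Impagliazzo \cite{SBI}. As in \cite{AMO,ALN}, a polynomially small failure probability is enough.

\begin{lemma}
\label{lem:sw}
Let $\Psi$ be a $j$-clause. With probability $1-O(m^{-k})$ over $\omega$, the value of $\Psi$ under $\alpha(\omega,\xi)$, as a function of $\xi$, has a decision tree that reads $\xi$ at no more than $w$ blocks on each branch.
\end{lemma}

\begin{proof}
We give a deterministic procedure with access to $\omega$ and $\xi$. Since there are $O(1)$ states, it suffices to bound its probability of failure for a fixed $\xi$.

To \emph{locate} an object is to read its home address. To \emph{open} a cell is to learn whether it is a decoy, and then to evaluate its variables. For a decoy this needs only its own marks. For a home cell, we read $\xi$ at its block and locate the objects concerned. In the case of a vertex $v$, these are $v$, its $R-1$ nearest ancestors, the members of $\xi(v)$ and any bundles at which they aim. In the case of a bundle, they are the bundle and its vertex. Either way there are at most $3k+2$ of them.

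Begin by locating the root, substituting for the $P_{\mathrm{root},a}$ and deleting contradictory terms. Then proceed in rounds, always simplifying $\Psi$ by the opened cells and stopping when it becomes constant. In a round, let $G$ be the set of home cells of the blocks located so far. Choose a maximal set of terms such that none touches $G$ and no two touch a common cell.
\begin{enumerate}
\item Suppose at least $\sqrt m$ terms are chosen. If one of them touches only decoys and is true, output true. Otherwise fail.
\item Suppose fewer are chosen. If they touch more than $2k$ home cells, fail. Otherwise open all the cells they touch, and the unopened cells of $G$.
\end{enumerate}
By maximality, Case 2 shortens or removes every term. So there are at most $j$ rounds.

Let $e_i$ objects be located at the start of round $i$, so that $e_1=1$. By the end of that round, $\xi$ has been read at no more than $e_i+2k$ blocks in all, and $e_{i+1}+2k\leq(3k+3)(e_i+2k)$. Hence at most $w$ blocks are ever read.

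Now condition on everything seen before a round. The marks in unopened cells keep their original distribution, independently of the addresses. The home addresses of unlocated blocks are independent, each uniform over the addresses of its unopened cells, of which there are at least $m-O(\sqrt m)$.

In Case 2 the chosen terms touch fewer than $j\sqrt m$ cells, none of them in $G$. Each of the $O(1)$ unlocated blocks has its home cell among these with probability $O(m^{-1/2})$. So the procedure fails with probability $O(m^{-k})$.

In Case 1, condition further on all the home addresses. All but $O(1)$ of the chosen terms touch only decoys. Consider one such term. Each $P$ occurring positively in it has a guard that does not occur in it, because the term has at most $j$ literals. The term is true if these guards and its positive variables are marked, while its negated variables are not. This has probability at least $\delta^{2j}(1-\delta)^j\geq m^{-1/3}/2$. These events are independent for different terms, so the procedure fails with probability $\exp(-\Omega(m^{1/6}))$.
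\end{proof}

\subsection{Lower bound: A strategy for Adversary over $\GTP$}

Consider the following game on blocks. Prover \emph{holds} at most $h$ blocks, with their values $\xi(\cdot)$. He may forget a block, or ask for the value of one that he does not hold. A vertex is \emph{selected} if it is the root or belongs to $\xi(v)$ for a held $v$.

\begin{lemma}
\label{lem:adv}
Adversary can ensure the following at all times.
\begin{enumerate}
\item[(A)] If an inner vertex is held and selected, its value has a member in each of its slots.
\item[(B)] If a selected leaf aims at a held bundle, that bundle has value $1$.
\item[(C)] No two held bundles at the same vertex have value $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a value $\xi(v)$ \emph{full} if it consists of one inner child from each slot. Adversary keeps a \emph{trunk}: a set of at most $4h$ inner vertices, closed under taking parents. He remembers a full value for each trunk vertex, held or not, and each trunk vertex other than the root belongs to the value of its parent. The \emph{fringe} consists of those vertices outside the trunk that are the root or belong to the value of a trunk vertex. He also keeps a set of \emph{designated} bundles. Initially the trunk is empty and nothing is designated. He maintains three invariants.
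\begin{enumerate}
\item[(i)] No fringe vertex is held. At most one bundle is designated at each vertex, and none at a trunk or fringe vertex.
\item[(ii)] A held bundle has value $1$ iff it is designated.
\item[(iii)] Each held vertex $v$ outside the trunk is of one of three kinds.

\emph{Idle}: $\xi(v)=\emptyset$ and $v$ is not selected.

\emph{Closed}: $\xi(v)$ consists of one leaf from each slot, all aimed at one designated bundle.

\emph{Detached}: $\xi(v)$ is full, and one of the first $R-2$ slots above $v$ owns a designated bundle.
\end{enumerate}
These imply (A)--(C), and forgetting preserves them.

A query to a bundle is answered according to (ii). A query to a trunk vertex is answered with the remembered value. This selects only trunk and fringe vertices, so no idle vertex is disturbed.

Suppose the queried vertex $v$ is in neither the trunk nor the fringe. If it is not selected, it becomes idle. If it is selected, its parent is held and outside the trunk, and so is detached. Then one of the first $R-1$ slots above $v$ owns a designated bundle. Every slot of $v$ contains a leaf aimed at this bundle, so $v$ can be made closed.

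Suppose $v$ is in the fringe. Its depth is at most $4h$, so each of its slots contains $h+1$ inner children. From each slot Adversary chooses one whose subtree has no held vertex and no held bundle, and he cancels all designations in these subtrees. A held vertex relies only on a bundle at itself or at an ancestor, so (ii) and (iii) are unaffected. He answers with the chosen children and adds $v$ to the trunk.

The trunk may now have $4h+1$ vertices, in which case he must shrink it. If some unheld trunk vertex has no child in the trunk, he removes it, and it joins the fringe. Otherwise at most $h$ trunk vertices have no child in the trunk, so fewer than $h$ have more than one. Call a trunk vertex \emph{plain} if it is unheld and has exactly one child in the trunk. At most $2h$ trunk vertices are not plain, and at least $2h+1$ are. Hence some plain $v_0$ has a plain child $v_1$.

Let $Z$ be the part of the trunk at or below $v_1$. Adversary removes $v_0$ and $Z$ from the trunk. Then $v_0$ joins the fringe, and no vertex of $Z$ does. We now use the heavy edges of Sleator and Tarjan \cite{ST}. For each $u\in Z$ that has a child in $Z$, choose one such child with the most descendants in $Z$, call it \emph{heavy}, and designate an unheld bundle owned by the slot containing it. This preserves (i) and (ii).

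It remains to check that every held $v\in Z$ is now detached. We have $v\neq v_1$, and the only child of $v_1$ in $Z$ is heavy. So, walking up from $v$, we meet a heavy vertex, possibly $v$ itself. Every step before that at least doubles the size of the current subtree of $Z$. There are therefore at most $\lfloor\log_2 4h\rfloor=R-3$ steps, and one of the first $R-2$ slots above $v$ owns a designated bundle.
\end{proof}

Now suppose that $(\GTP,k)$ has a p-Res$(j)$ refutation with at most $m^{k/6j}$ lines. Since
\[
m^{k/6j}\big((2\delta)^{k+1}+O(m^{-k})\big)=o(1),
\]
Lemmas~\ref{lem:par} and~\ref{lem:sw} give an $\omega$ for which every line has a decision tree of depth at most $w$, and no thin state falsifies a parameterized clause of the refutation.

Let Prover walk back from the empty clause, playing against the Adversary of Lemma~\ref{lem:adv}. At each line he holds at most $w$ blocks, and the line is false under $\alpha(\omega,\xi)$ for every state $\xi$ that agrees with their values. To continue, he runs the decision trees of the premises, holding at most $3w=h$ blocks in all. By soundness, one tree returns false. He moves to that premise and keeps only the blocks read by its tree.

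He ends at an axiom or an initial clause. It is not $x\vee\neg x$ or $\bigvee_aP_{\mathrm{root},a}$, which are always true. It is not a parameterized clause, because by (C) the held values extend to a thin state. So it begins $\neg P_{u,\bar a}\vee\Y(P_{u,\bar a})$. Let Prover also hold the parent of $u$, if there is one, and either $u$ itself or, if $u$ is a leaf, the bundle at which it aims. As $P_{u,\bar a}$ is true and its guards are false, it is not in a decoy. Therefore $u$ is selected and $\bar a$ consists of home addresses. But then (A) or (B) makes the clause true. This contradiction establishes the lower bound.

\begin{theorem}
\label{thm:dag}
Fix $j\geq1$ and $k$ with $R\leq k$. For all sufficiently large $m$, every p-Res$(j)$ refutation of $(\GTP,k)$ has more than $m^{k/6j}$ lines. This remains true if every sound inference of a $j$-clause from at most two others is allowed.
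\end{theorem}

\subsection{Upper bound: a p-Res$(j+1)$ refutation of $\GTP$}

\begin{proposition}
\label{prop:dag}
For fixed $j$, $(\GTP,k)$ has a p-Res$(j+1)$ refutation of size at most $f(k)N^3$.
\end{proposition}

\begin{proof}
For a slot $(v,t)$ and $a\in[n]$, define the $(j+1)$-clause
\[
\Delta_{v,t,a}:=\bigvee_{p\in[j]}Y_{v,t,a,p}\ \vee\ \bigvee_{u,\bar a}Q(P_{u,\bar a}),
\]
where $u$ ranges over the leaves aimed at bundles owned by $(v,t)$, and $\bar a(v)=a$. Let $L_{u,\bar a}$ be the disjunction of $\neg P_{u,\bar a}$ and all $\Delta_{v,t,\bar a(v)}$ with $(v,t)$ in the window of $u$. We derive these lines from the leaves upwards. At the root they are the units $\neg P_{\mathrm{root},a}$, which refute the first clause. At a leaf, $L_{u,\bar a}$ is a weakening of (\ref{eq:Q}).

Let $u$ be inner, and write $L:=L_{u,\bar a}$ and $a:=\bar a(u)$. For each $t$, cutting the initial clause for $u,\bar a,t$ against the lines of the children, and weakening, gives $L\vee\Delta_{u,t,a}$.

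A \emph{payment} for $t$ is a singleton $\{Y_{u,t,a,p}\}$, or a set $\{X_{K,a,z,q}:q\in[\ell]\}$ with $K$ owned by $(u,t)$ and $z\in[m]$. For a payment $A$, write $\neg A$ for $\bigvee_{x\in A}\neg x$. From $\Gamma\vee\Delta_{u,t,a}$ and the lines $\Gamma\vee\neg A$, for all payments $A$ for $t$, we can derive $\Gamma$ in $O(N)$ steps. Indeed, the $Y$-variables are cut directly. For a term $Q(P)$, the $\ell$ initial clauses of $P$ turn the appropriate $\Gamma\vee\neg A$ into $\Gamma\vee\neg P\vee\Y(P)$, and a cut with this removes $Q(P)$.

Consider the lines $L\vee\neg A_1\vee\cdots\vee\neg A_t$, where $A_i$ is a payment for $i$. If the payments have total size more than $k$, the line is a weakening of a parameterized clause. Otherwise $t\leq k$, and the previous paragraph derives the line from those with one more payment. The case $t=0$ is $L$. A sequence of total size at most $k$ involves at most $k/\ell$ bundles, so there are $O(m^{k/\ell})=O(N)$ of them. Hence each $L_{u,\bar a}$ costs $O(N^2)$ steps, with a constant computable from $j$ and $k$.
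\end{proof}

Theorem~\ref{thm:dag}, Proposition~\ref{prop:dag} and (\ref{eq:N}) combine as follows.

\begin{corollary}
\label{cor:sep}
There is an absolute constant $c>0$ such that, for every $j\geq1$ and every $k\geq k_0(j)$, there are dual-Horn parameterized contradictions $(\F,k)$, with $N$ arbitrarily large, that have p-Res$(j+1)$ refutations of size at most $N^4$ and require size at least $N^{c\sqrt{k/(j^3\log k)}}$ in p-Res$(j)$.
\end{corollary}

\section{Limiting the separations on dual-Horn clauses}
\label{sec:sqrt}

Whether a set contains a model of a dual-Horn CNF is decided by a small monotone circuit. We apply Razborov's method of approximations \cite{Raz} to this circuit, and use the approximators to guide Prover. We need a version of Rossman's quasi-sunflower lemma \cite{Ros}, which we prove by passing to a spread subfamily, as in \cite{ALWZ}. A \emph{$q$-random} set contains each variable independently with probability $q$.

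\begin{lemma}
\label{lem:sun}
Let $s\geq1$, $0<q\leq1$ and $d\geq2s/q$, and let $\mathcal S$ be a family of more than $d^s$ sets of size $s$. There is a set $K$, contained in at least two members of $\mathcal S$, such that for a $q$-random $V$ the set $K\cup V$ contains a member of $\mathcal S$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Take a maximal $K$ that is contained in more than $d^{s-|K|}$ members. Then $|K|<s$. Put $\mathcal L:=\{A\setminus K:K\subseteq A\in\mathcal S\}$. By maximality, any set $U$ is contained in at most a fraction $d^{-|U|}$ of the members of $\mathcal L$. Let $X$ count the members of $\mathcal L$ inside $V$. For independent uniform $A,A'\in\mathcal L$,
\[
\frac{\mathbb E[X^2]}{\mathbb E[X]^2}=\mathbb E\big[q^{-|A\cap A'|}\big]\leq\mathbb E\sum_{U\subseteq A}(qd)^{-|U|}\leq\Big(1+\frac1{2s}\Big)^s<2 .
\]
By Cauchy--Schwarz, $\Pr[X>0]\geq1/2$.
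\end{proof}

\begin{theorem}
\label{thm:sqrt}
Every parameterized contradiction $(\F,k)$ with $\F$ dual-Horn has a p-Res$(1)$ refutation of size $f(k)(N\kappa)^{O(\sqrt k)}$. In particular, if it has a refutation of size $S$ in any p-$\Pi$, then it has one of size $f(k)(NS)^{O(\sqrt k)}$ in p-Res$(1)$.
\end{theorem}

\begin{proof}
Introduce a symbol $v_0$ for the constant true, so that every clause has the form $v\rightarrow\bigvee D$ with $D$ a set of variables. Let $C_1,\ldots,C_T$ be the list of clauses repeated $N$ times, so $T\leq N^2$. To \emph{prune} a set of variables, add $v_0$ to it and go through this list, deleting $v$ at the clause $v\rightarrow\bigvee D$ whenever no member of $D$ remains. If $v_0$ survives, then some pass through $\F$ deleted nothing, and the surviving variables form a model.

Put $\ell:=\lceil\sqrt k\,\rceil$. Prover plays in rounds, and stops as soon as his record contains $k+1$ true variables. At the start of a round his record is a set $\rho$ of true variables, initially empty. Let $r:=k+1-|\rho|$. If $r\leq2\ell$, he queries all the variables in order, and wins within $N^{O(\ell)}$ positions. Otherwise he will win or add more than $\ell$ variables to $\rho$, as follows.

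\medskip\noindent\emph{The approximators.} Put
\[
z:=(2^{k+3}\kappa)^{2/r},\qquad \gamma:=\lceil\log_2(8N^{2\ell+2})\rceil,\qquad q:=1/(\gamma z),\qquad d:=2\ell/q .
\]
A family of sets of size at most $\ell$ is \emph{sparse} if it has at most $d^s$ members of each size $s$. If it has too many of some size, we may \emph{pluck} it: take $K$ from Lemma~\ref{lem:sun}, and replace all the members containing $K$ by $K$ alone. This reduces the number of members, so fewer than $N^{2\ell}$ pluckings turn a family $\mathcal S$ into a sparse family $\mathcal S^\circ$. Every member of $\mathcal S$ contains a member of $\mathcal S^\circ$.

Let $\A^0_v:=\{\emptyset\}$ for $v\in\rho\cup\{v_0\}$, and $\A^0_v:=\{\{v\}\}$ for other $v$. If $C_\tau$ is $v\rightarrow\bigvee D$, put
\[
\B^\tau:=\Big(\bigcup_{u\in D}\A^{\tau-1}_u\Big)^{\!\circ},\qquad
\A^\tau_v:=\{A\cup B:\ A\in\A^{\tau-1}_v,\ B\in\B^\tau,\ |A\cup B|\leq\ell\}^\circ ,
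\]
and $\A^\tau_u:=\A^{\tau-1}_u$ for $u\neq v$. No member of any of these families meets $\rho$.

We claim that $\A^T_{v_0}$ is empty. Let $W$ be the union of $\gamma$ independent $q$-random sets. Call a plucking \emph{safe} if $K\cup W$ contains a member of the family being plucked. There are at most $2N^{2\ell+2}$ pluckings, each unsafe with probability at most $2^{-\gamma}$, so all are safe with probability at least $3/4$. Fix a smallest cover. The probability that $W$ contains $r/2$ or more elements of some member of it is at most $\kappa2^{k+1}z^{-r/2}=1/4$. So we may fix $W$ such that this does not happen and all pluckings are safe.

Let $W'\supseteq W$. By safety, if $W'$ contains a member of a family after a plucking, then it contained one before. Induction on $\tau$ now shows that if $W'$ contains a member of $\A^\tau_v$, then $v$ survives the first $\tau$ steps of pruning $W'\cup\rho$. So if $A\in\A^T_{v_0}$, the set $W\cup A\cup\rho$ contains a model, and hence a member of the cover. But it has fewer than $r/2+\ell+|\rho|<k+1$ elements of each such member. This proves the claim.

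\medskip\noindent\emph{The strategy.} Say that a record \emph{refutes} a family if it assigns all the variables mentioned in the family, and every member has a false variable. At stage $(\tau,v)$, the record says that $\rho$ and $v$ are true, refutes $\A^\tau_v$, and contains nothing else. By the claim, the round starts at stage $(T,v_0)$. No stage $(0,v)$ is possible.

If the premise of $C_\tau$ is not $v$, Prover passes straight to $(\tau-1,v)$. If $C_\tau$ is $v\rightarrow\bigvee D$, he queries the variables mentioned in $\A^{\tau-1}_v$ and $\B^\tau$, and takes the first applicable case below.
\begin{enumerate}
\item If $\A^{\tau-1}_v$ is refuted, he passes to $(\tau-1,v)$.
\item If $\B^\tau$ is refuted, he queries $D$ until he finds a true $u$. If there is none, $C_\tau$ is falsified. Otherwise he queries the variables of $\A^{\tau-1}_u$. This family is refuted, as each of its members contains a member of $\B^\tau$. He passes to $(\tau-1,u)$.
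\item Otherwise some $A\in\A^{\tau-1}_v$ and $B\in\B^\tau$ are entirely true. Then $|A\cup B|>\ell$, or else $A\cup B$ would contain a member of the refuted family $\A^\tau_v$. He starts a new round with $\rho\cup A\cup B$.
\end{enumerate}

\noindent\emph{The size.} A sparse family has at most $2d^\ell$ members, and mentions at most $b:=2\ell d^\ell$ variables. Given $\rho$, a position is specified by $\tau$, $v$, the progress through $D$, and the answers on an initial segment of a fixed list of at most $4b$ variables. At most $r$ of these answers are true. So the round has at most $N^{O(1)}(4b+1)^{r+1}$ positions, and leads to at most $4Td^{2\ell}$ sets for the next round. Now
\[
z^{\ell(r+1)}\leq(2^{k+3}\kappa)^{4\ell}\qquad\mbox{and}\qquad z^{2\ell}\leq(2^{k+3}\kappa)^2 .
\]
Apart from factors $f(k)(\log N)^{f(k)}$, the round therefore has $N^{O(1)}\kappa^{4\ell}$ positions and $N^2\kappa^2$ successors. At most $(k+1)/(\ell+1)\leq\ell$ rounds are completed in any play. The total number of positions is thus $f(k)(N\kappa)^{O(\ell)}$. The second statement of the theorem follows from (\ref{eq:kappa}).
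\end{proof}

\section{Concluding remarks}

Theorems~\ref{thm:pos} and~\ref{thm:sqrt} each fail if one more negative literal is allowed. The former fails on dual-Horn CNFs by Section~\ref{sec:tree}, which also shows that the refutations of Theorem~\ref{thm:sqrt} cannot be made tree-like. The latter fails for the Pigeonhole principle \cite{BGLR,Buss}.

Our separating CNFs are satisfiable, so they are not ``strong'' in the sense of \cite{BGLR}. This is unavoidable, as unit propagation refutes any unsatisfiable dual-Horn CNF. Adding the parameterized clauses used in our upper bounds makes them strong, and preserves the separations.

Dantchev and Martin \cite{DM} proposed one further separator of p-Res$(1)$ and p-Res$(2)$. This is the contradiction PHP$_{k+1,n,k}$, with clauses
\[
\begin{array}{cl}
\bigvee_{a\in[n]}p_{i,a} & i\in[k+1]\\
\neg p_{i,a}\vee\neg p_{i',a} & i\neq i'\in[k+1],\ a\in[n]\\
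\neg p_{i,a}\vee\bigvee_{t\in[k]}q_{a,t} & i\in[k+1],\ a\in[n]\\
\neg q_{a,t}\vee\neg q_{a',t} & a\neq a'\in[n],\ t\in[k].
\end{array}
\]
(The first line is printed there with $i\in[k]$, but all $k+1$ pigeons are needed for a contradiction.) They conjectured that it has no fpt-size p-Res$(1)$ refutations. A sweep through the middle layer, in the spirit of the refutation of the embedded Pigeonhole principle in \cite{DMS}, shows otherwise.

\begin{proposition}
$\mathrm{PHP}_{k+1,n,k}$ has a Resolution refutation of size $O(4^kk^2n^2)$.
\end{proposition}

\begin{proof}
At stage $a\in\{0,\ldots,n\}$, Prover has sets $I\subseteq[k+1]$ and $J\subseteq[k]$ with $|I|+|J|=k+1$. He records $\neg p_{i,b}$ for $i\in I$, $b\leq a$, and $\neg q_{b,t}$ for $t\in J$, $b>a$. He starts with $I=[k+1]$ and $J=\emptyset$.

To advance, he queries $p_{i,a+1}$ for $i\in I$. If none is true he keeps $I$ and $J$, and if two are true he wins. If just $p_{i,a+1}$ is true, he wins or finds a true $q_{a+1,t}$, necessarily with $t\notin J$. He then queries $q_{b,t}$ for $b>a+1$, and wins unless all are false. In that event he removes $i$ from $I$ and adds $t$ to $J$.

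At stage $n$ he has won, because $I$ is non-empty. There are at most $4^k$ pairs $(I,J)$ at each stage, and each needs $O(k^2n)$ positions.
\end{proof}

\noindent There is no conflict with the $n^{\Omega(k)}$ bound of Atserias, Lauria and Nordstr\"om \cite{ALN}, whose encoding requires $q$ to be injective only on a relativising subset of $[n]$.

Finally, we have not closed the gap between the exponent $\sqrt{k/\log k}$ of Corollary~\ref{cor:sep} and the exponent $\sqrt k$ of Theorem~\ref{thm:sqrt}. The logarithm enters only through the length $R$ of the window, which Adversary needs in order to reach a heavy vertex. We do not know whether another principle can avoid it.

\end{document}
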